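# The Cost of Strictly Linear Estimation for $H_\infty$ Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with a conjugate-symmetric $H_\infty$ Gaussian process can be simplified by discarding the complementary covariance. We determine what this costs in prior-averaged mean-square error when the noise is proper and white and the data fill a band of nonnegative frequencies. No exponentially stable prior makes the simplified estimator asymptotically efficient. For a class that includes the geometric, TC and DC priors, we express the limiting error ratio by a harmonic measure. For Hermitian stationary priors with nonincreasing summable weights, sampled uniformly over the full band, efficiency holds exactly when the weights decay subexponentially.

## 1. Introduction

Gaussian process priors were introduced into system identification as models of the impulse response (Pillonetto and De Nicolao, 2010; Chen et al., 2012) and later carried to the frequency domain (Lataire and Chen, 2016). Devonport, Seiler and Arcak (2022, 2023) study priors whose realizations are almost surely real, causal and stable, which they call conjugate-symmetric $H_\infty$ Gaussian processes. Frequency-domain data $y$ are complex, so there are two natural estimators. The *strictly linear* estimator is linear in $y$. The *widely linear* estimator (Picinbono and Chevalier, 1995) is linear in $(y,y^*)$ and is the posterior mean.

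Devonport et al. use the first. They observe that the error covariance $P$ for predicting one of $y,y^*$ from the other is small compared with the covariance of $y$. They conjecture that the data become maximally improper as their number grows, and suggest that little is then lost. The general theorem on this comparison is due to Schreier et al. (2003): in proper white noise, the ratio of the two mean-square errors lies between one and two. Bect et al. (2024) develop the kernel theory of conjugate symmetry and give a numerical example in which it speeds up noiseless interpolation. We know of no result that locates an $H_\infty$ prior between the two extremes.

This paper asks how the cost of strict linearity depends on the stability of the prior. We assume proper white noise of fixed variance, a fixed prior over which errors are averaged, and a grid of $n$ nonnegative frequencies filling a band. Let $R_n$ be the ratio of the two errors on the grid.

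We confirm that $P$ becomes relatively small (Proposition 8), but show that this does not lead to efficiency. Every exponentially stable prior, stationary or not, satisfies $\limsup R_n\ge1+\gamma^2$, where $\gamma>0$ depends only on the decay radius $\rho$ and the band (Theorem 10). For *regular* priors, which include the geometric, TC and DC priors, we find the limit (Theorem 12). On the full band it is twice the probability that Brownian motion started at infinity hits the upper unit semicircle before the disk of radius $\rho$.

For stationary priors with nonincreasing summable weights $a_m$ on the uniform grid, we obtain a complete characterization: $R_n\to1$ if and only if $a_m^{1/m}\to1$ (Theorem 14). The factor of two does not bound the loss at individual frequencies. For regular stationary priors on the same grid, the error ratio for the DC gain grows like an explicit multiple of $\log n$ (Theorem 15).

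The proofs borrow the relation between information and mean-square error (Duncan, 1970; Guo et al., 2005) and the asymptotics of widths of analytic functions (Widom, 1972). Proposition 17, on the $H_\infty$ error, is an instance of the power laws known for analytic continuation (Trefethen, 2020; Grabovsky and Hovsepyan, 2020).

Section 3 sets up the model and the tools from potential theory. Section 4 contains the main results on $R_n$. Section 5 treats the DC gain and the $H_\infty$ norm and gives examples.

## 2. Notation

We write $j$ for the imaginary unit and $X^*$ for the entrywise conjugate of $X$. The unit circle is $\mathbb T$. We put $E_r=\{|z|>r\}\cup\{\infty\}$ and $E=E_1$, with closure $\bar E$. The space of bounded analytic functions on $E_r$ is $H_\infty(E_r)$. We write $\|h\|_A=\sup_A|h|$ and $\|h\|_\infty=\|h\|_{\mathbb T}$.

The reflections of a set $B$ and a measure $\nu$ in the real axis are $B^*$ and $\nu^*$. Their augmented forms are $\underline B=B\cup B^*$ and $\underline\nu=\nu+\nu^*$. Constants $C$ may change from line to line and do not depend on $n$, $t$, $m$, $z$ or $h$.

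## 3. Preliminaries

**Definition 1.** A *prior* is a nonzero, mean-zero Gaussian process $f(z)=\sum_{m\ge0}f_mz^{-m}$ with real coefficients and realizations in $H_\infty(E)$, whose Hermitian covariance $k(z,w)=\mathbb E[f(z)f(w)^*]$ is continuous on $\bar E\times\bar E$. Its *decay radius* is
$$\rho=\limsup_{m\to\infty}(\mathbb Ef_m^2)^{1/(2m)}.$$
It is *exponentially stable* if $\rho<1$. It is *regular* if $0<\rho<1$ and, for each $r\in(0,\rho)$, the matrix $(\mathbb Ef_lf_m)$ dominates a positive multiple of $\operatorname{diag}(r^{2m})$.

**Example 1 (Stationary priors).** By a *stationary prior* we mean one with $f_m=a_m\xi_m$, where the $\xi_m$ are independent standard normal variables and the weights $a_m\ge0$ are summable. It is regular when all $a_m>0$ and $a_m^{1/m}\to\rho\in(0,1)$. The geometric process has $a_m=\rho^m$.

**Example 2 (DC and TC priors).** The diagonal/correlated (DC) prior of Chen et al. (2012) has $\mathbb Ef_lf_m=\rho^{l+m}\theta^{|l-m|}$ with $0<\rho<1$ and $|\theta|<1$. The case $\theta=\rho$ is the tuned/correlated (TC) prior. Both are regular, since the matrix $(\theta^{|l-m|})$ is bounded below by $(1-|\theta|)/(1+|\theta|)$.

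Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. Its elements are the functions $h(z)=\mathbb E[f(z)X^*]$, where $X$ lies in the closed span of the values of $f$, and $\|h\|^2=\mathbb E|X|^2$. We use the following properties.

- Its elements are analytic in $E$, and its unit ball is bounded and equicontinuous on $\bar E$. In particular, no nonzero element vanishes on an arc of $\mathbb T$.
- The map $h(z)\mapsto h(z^*)^*$ preserves the norm.
- If $\rho<r<1$, then $\|h\|_{E_r}\le C\|h\|$, because the coefficients of $h$ satisfy $|h_m|^2\le\|h\|^2\,\mathbb Ef_m^2$.
- If $f$ is regular and $0<r<\rho$, then $H_\infty(E_r)\subset\mathcal H$ and $\|h\|^2\le C\sum|h_m|^2r^{-2m}\le C\|h\|_{E_r}^2$. This follows from the inclusion theorem of Aronszajn (1950).

### 3.1. The Two Estimators

Fix an increasing bi-Lipschitz map $\psi$ from $[0,1]$ into $[0,\pi]$. The data are
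$$y_i=f(z_i)+e_i,\qquad z_i=e^{j\psi((i-1/2)/n)},\qquad i=1,\dots,n.$$
The $e_i$ are mean-zero complex Gaussian variables, independent of each other and of $f$, with $\mathbb E|e_i|^2=\sigma^2>0$ and $\mathbb Ee_i^2=0$. (Devonport et al. write the noise law as $\mathcal N(0,\sigma_e^2)$. We take it to be proper, as is usual for empirical transfer function estimates.)

The *band* is the arc $B=e^{j\psi([0,1])}$, and it is *full* when $\psi$ is onto. The *uniform grid* is $\psi(x)=\pi x$. Logarithmic grids on a band away from zero are also allowed.

The estimators $\hat f_{\rm sl}(z)$ and $\hat f_{\rm wl}(z)$ are the mean-square projections of $f(z)$ onto the complex spans of $y$ and of $(y,y^*)$.

**Definition 2.** The *error ratio* is
$$R_n=\frac{\sum_i\mathbb E|\hat f_{\rm sl}(z_i)-f(z_i)|^2}{\sum_i\mathbb E|\hat f_{\rm wl}(z_i)-f(z_i)|^2}.$$
The strictly linear estimator is *asymptotically efficient* if $R_n\to1$.

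For a finite measure $\nu$ on $\bar E$, define a positive trace-class operator on $\mathcal H$ by $\langle T_\nu h,h\rangle=\int|h|^2d\nu$. Its nonzero eigenvalues are those of the integral operator with kernel $k$ on $L^2(\nu)$. With $k_z=k(\cdot,z)$, put
$$V_\nu(z)=\langle(I+T_\nu)^{-1}k_z,k_z\rangle=\sup\Big\{|h(z)|^2:\|h\|^2+\int|h|^2d\nu\le1\Big\},\tag{1}$$
$$D(\nu)=\operatorname{tr}T_\nu(I+T_\nu)^{-1}=\int V_\nu\,d\nu,\qquad L(\nu)=\log\det(I+T_\nu).$$
As $\nu$ increases, $V_\nu$ decreases while $D$ and $L$ increase. Reflection leaves $D$ and $L$ unchanged, and $V_{\nu^*}(z)=V_\nu(z^*)$. Differentiating the determinant gives
$$\frac d{ds}L(\nu+s\eta)=\int V_{\nu+s\eta}\,d\eta,\qquad t\frac d{dt}L(t\nu)=D(t\nu).\tag{2}$$

**Lemma 3.** Let $\nu_n=\sigma^{-2}\sum_i\delta_{z_i}$. The mean-square errors of $\hat f_{\rm sl}(z)$ and $\hat f_{\rm wl}(z)$ are $V_{\nu_n}(z)$ and $V_{\underline\nu_n}(z)$, and
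$$R_n=2D(\nu_n)/D(\underline\nu_n).$$

*Proof.* The first formula is the usual error variance, rewritten by the Woodbury identity. For the second, note that $y_i^*=f(z_i^*)+e_i^*$ and that $(e,e^*)$ has Hermitian covariance $\sigma^2I$. Thus $\hat f_{\rm wl}$ is the strictly linear estimator for the $2n$ points $z_i,z_i^*$. Summing over $i$ and using $V_{\underline\nu_n}(z_i)=V_{\underline\nu_n}(z_i^*)$ gives $R_n$. ∎

This recovers the known bound $1\le R_n\le2$. We next replace the grid by a continuum. Let $\mu$ be the law of $e^{j\psi(x)}$ for $x$ uniform on $[0,1]$, and put
$$t_n=n/\sigma^2,\qquad R(t)=2D(t\mu)/D(t\underline\mu),\qquad F(t)=L(t\underline\mu).$$
Since $T_\mu\ne0$, the function $F$ is positive and increases to infinity.

**Lemma 4.** Let the prior be exponentially stable, or stationary with nonincreasing weights. Then $D(\nu_n)\sim D(t_n\mu)$, and $V_{\nu_n}=(1+o(1))V_{t_n\mu}$ uniformly on $\bar E$. The same holds for the augmented measures. Moreover, $R_n$ and $R(t)$ have the same upper and lower limits.

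*Proof.* In both cases, uniformly in $\omega$,
$$\mathbb E|f(e^{j(\omega+\delta)})-f(e^{j\omega})|^2=o(|\delta|).$$
Indeed, the left side is $O(\delta^2)$ in the first case. In the second it is at most $\sum a_m^2\min(4,m^2\delta^2)$, and $ma_m\to0$.

Define $S,S':\mathcal H\to L^2[0,1]$ by $Sh(x)=\sqrt{t_n}\,h(e^{j\psi(x)})$ and $S'h(x)=\sqrt{t_n}\,h(z_{\lceil nx\rceil})$. Then $\|Sh\|^2$ and $\|S'h\|^2$ are the quadratic forms of $T_{t_n\mu}$ and $T_{\nu_n}$. The Hilbert–Schmidt norm $\epsilon_n$ of $S-S'$ satisfies
$$\epsilon_n^2=t_n\int_0^1\mathbb E|f(e^{j\psi(x)})-f(z_{\lceil nx\rceil})|^2dx\to0.$$
The two norms appearing in (1) therefore differ by at most $\epsilon_n\|h\|$, which proves the claim about $V$.

The number $\sqrt D$ is the $\ell^2$ norm of the singular values after applying the 1-Lipschitz map $s\mapsto s/\sqrt{1+s^2}$. By Mirsky's inequality, the singular value sequences of $S$ and $S'$ are within $\epsilon_n$ in $\ell^2$. Hence $|\sqrt{D(\nu_n)}-\sqrt{D(t_n\mu)}|\le\epsilon_n$, while $D(t_n\mu)$ is bounded away from zero.

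The argument for the augmented measures is the same. The last claim follows because $1\le D(t\nu)/D(t_n\nu)\le t/t_n$ for $t\ge t_n$ and $\nu\in\{\mu,\underline\mu\}$. ∎

### 3.2. Harmonic Measure

Let $A\subset\mathbb T$ be a finite union of closed arcs of positive length, and let $0<r<1$. The *harmonic measure* $u_{A,r}$ is the continuous function that equals $1$ on $A$, equals $0$ on $|z|=r$, and is harmonic in $E_r\setminus A$, including at $\infty$. For $r<r'<1$ the maximum principle gives
$$0\le u_{A,r}-u_{A,r'}\le\frac{\log(r'/r)}{\log(1/r)}\quad\text{on }\bar E,$$
so $u_{A,r}$ depends continuously on $r$. Because a point is polar, $u_{A,r}\to1$ uniformly on $\bar E$ as $r\to0$. We set $u_{A,0}=1$.

The *capacity* $\operatorname{cap}(A,r)$ is $1/(2\pi)$ times the flux of $u_{A,r}$ through a circle $|z|=s$, where $r<s<1$. The mean of $u_{A,r}$ on that circle is $\operatorname{cap}(A,r)\log(s/r)$, and its mean on $\mathbb T$ is $u_{A,r}(\infty)$. Therefore
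$$\operatorname{cap}(A,r)=u_{A,r}(\infty)/\log(1/r).\tag{3}$$
The two-constants theorem (Ransford, 1995, §4.3) states that
$$|h(z)|\le\|h\|_A^{u_{A,r}(z)}\,\|h\|_{E_r}^{1-u_{A,r}(z)},\qquad h\in H_\infty(E_r).\tag{4}$$

In the rest of this subsection, $\nu$ is a measure on $A$ whose density with respect to arc length lies between two positive constants. Both $\mu$ and $\underline\mu$ are of this kind.

**Lemma 5.** For $\epsilon\in(0,1)$ and $h\in H_\infty(E_r)$,
$$\|h\|_A\le C\|h\|_{L^2(\nu)}^{1-\epsilon}\|h\|_{E_r}^{\epsilon}.\tag{5}$$
If $\rho<r<1$, then for $t\ge1$ and $z\in\bar E$,
$$V_{t\nu}(z)\le Ct^{-(1-\epsilon)u_{A,r}(z)}.\tag{6}$$

*Proof.* Normalize $\|h\|_{E_r}=1$ and put $M=\|h\|_A\le1$. By (4), $|h|\le M^{1-\epsilon}$ on a fixed neighborhood of $A$. Cauchy's estimate gives $|h'|\le CM^{1-\epsilon}$ on $A$. So $|h|\ge M/2$ on a subarc of $A$ of length at least $M^\epsilon/C$, and $M^{2+\epsilon}\le C\|h\|_{L^2(\nu)}^2$. This implies (5), since $2/(2+\epsilon)\ge1-\epsilon$.

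A function admissible in (1) for $t\nu$ has $\|h\|_{E_r}\le C$ and $\|h\|_{L^2(\nu)}^2\le1/t$. Then (4) and (5) give (6). ∎

**Lemma 6** (Widom, 1972; see Bandtlow and Nivoche, 2022, Theorem 1.1 and §1.3). Let $g_m$ be the infimum, over closed subspaces of $H_\infty(E_r)$ of codimension at most $m$, of the norm of the restriction map from that subspace into $C(A)$. Then $g_m^{1/m}\to e^{-1/\operatorname{cap}(A,r)}$.

**Lemma 7.** An exponentially stable prior satisfies $L(t\nu)=O(\log^2t)$. A regular prior satisfies
$$D(t\nu)\sim\tfrac12\operatorname{cap}(A,\rho)\log t,\qquad L(t\nu)\sim\tfrac14\operatorname{cap}(A,\rho)\log^2t.$$

*Proof.* Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $T_\nu$. For $\rho<r<1$, the bounded inclusion $\mathcal H\subset H_\infty(E_r)$ and the min–max principle give $\lambda_m\le Cg_m^2$. The eigenvalues thus decay geometrically, which proves the first claim.

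Now let $f$ be regular and $r<\rho$. The functions in $H_\infty(E_r)$ that are orthogonal in $\mathcal H$ to the first $m$ eigenvectors form a closed subspace of codimension at most $m$. On it, $\|h\|_{L^2(\nu)}\le C\sqrt{\lambda_m}\|h\|_{E_r}$. By (5), the widths for this $r$ satisfy $g_m\le C\lambda_m^{(1-\epsilon)/2}$.

Apply Lemma 6, then let $\epsilon\to0$ and $r\to\rho$ from both sides. We obtain $\lambda_m=e^{-2m/c+o(m)}$ with $c=\operatorname{cap}(A,\rho)$. Substituting this into $\sum t\lambda_m/(1+t\lambda_m)$ and $\sum\log(1+t\lambda_m)$ gives the result. ∎

## 4. Efficiency of the Strictly Linear Estimator

Let $K_{yy}$ and $\tilde K_{yy}$ be the Hermitian and complementary covariances of $y$, and let
$$P=K_{yy}-\tilde K_{yy}(K_{yy}^*)^{-1}\tilde K_{yy}^*.$$
With proper noise $P$ is never zero. The conjecture of Devonport et al. does hold in the relative sense measured in their experiments.

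**Proposition 8.** For every prior, $\|P\|_F/\|K_{yy}\|_2\to0$, where the norms are the Frobenius and spectral norms.

*Proof.* The matrix $P$ is the error covariance for estimating $y$ linearly from $y^*$. Since $e$ is proper, $P-\sigma^2I$ is the error covariance for estimating $(f(z_i))_i$ from $y^*$. It is positive semidefinite with diagonal entries $V_{\nu_n}(z_i^*)$, so
$$\|P\|_F\le\sigma^2\sqrt n+n\sup_{\mathbb T}V_{\nu_n}.$$

Suppose the supremum does not tend to zero. By (1), along a subsequence there are $h_n$ in the unit ball of $\mathcal H$ with $\sum_i|h_n(z_i)|^2\le\sigma^2$ and with $\|h_n\|_\infty$ bounded away from zero. By equicontinuity, a further subsequence converges uniformly on $\bar E$. Its limit is nonzero, is analytic in $E$, and vanishes on $B$, which is impossible.

Hence $\|P\|_F=o(n)$. On the other hand, any fixed unit vector $h$ gives $\|K_{yy}\|_2\ge\sum_i|h(z_i)|^2\sim n\int|h|^2d\mu$, and the integral is positive. ∎

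The loss is governed by the determinant of $P$. Define the *impropriety* of a measure by
$$J(\nu)=2L(\nu)-L(\underline\nu).$$
By the Schur determinant formula, $J(\nu_n)=\log\det K_{yy}-\log\det P$. This is the logarithmic form of a standard measure of impropriety (Schreier and Scharf, 2010, Chapter 3). By (2),
$$\frac d{dt}J(t\mu)=(R(t)-1)F'(t).$$
Thus it is the growth of impropriety that produces excess error. Since $F\to\infty$, under the hypotheses of Lemma 4 we get
$$\limsup_{t\to\infty}\frac{J(t\mu)}{F(t)}\le\limsup_{n\to\infty}R_n-1.\tag{7}$$

The next inequality says that anything which can be estimated from a band, and also from its mirror image, contributes to $J$.

**Proposition 9.** For every prior and all finite measures $\nu,\eta$ on $\bar E$ with $\eta=\eta^*$,
$$J(\nu)\ge L(\eta)-2\int V_\nu\,d\eta.$$

*Proof.* By (2) and the monotonicity of $V$, adding $\nu$ to a larger measure increases $L$ by less. Hence
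$$L(\eta+\nu^*+\nu)-L(\eta+\nu^*)\le L(\eta+\nu)-L(\eta).$$
Symmetry gives $L(\eta+\nu^*)=L(\eta+\nu)$, and monotonicity gives $L(\eta+\underline\nu)\ge L(\underline\nu)$. So $L(\underline\nu)+L(\eta)\le2L(\nu+\eta)$. Finally, (2) gives $L(\nu+\eta)\le L(\nu)+\int V_\nu\,d\eta$. ∎

**Theorem 10.** Let $f$ be any exponentially stable prior, and put $\gamma=\min_{B^*}u_{B,\rho}>0$. Then
$$\limsup_{n\to\infty}R_n\ge1+\gamma^2.$$
In particular, the strictly linear estimator is not asymptotically efficient.

*Proof.* Suppose not, and choose $\beta\in(0,\gamma)$ and $\delta$ with $\limsup R_n-1<\delta<\beta^2$. Taking $r$ close to $\rho$ and $\epsilon$ small in (6) gives $V_{t\mu}\le Ct^{-\beta}$ on $\underline B$. Proposition 9 with $\nu=t\mu$ and $\eta=t^\beta\underline\mu$ then yields
$$J(t\mu)\ge F(t^\beta)-C.$$
By (7), there is $s_0>1$ such that $F(t^\beta)\le\delta F(t)$ for all $t\ge s_0$. Iterating,
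$$F\big(s_0^{\beta^{-p}}\big)\ge\delta^{-p}F(s_0),\qquad p=1,2,\dots$$
By Lemma 7 the left side is $O(\beta^{-2p})$. This contradicts $\delta<\beta^2$. ∎

**Remark 11.** When $\rho=0$, Theorem 10 gives $\limsup R_n=2$, the largest possible value. For $\rho>0$ we do not claim that $1+\gamma^2$ is the best constant.

For regular priors the limit exists and can be identified.

**Theorem 12.** Let $f$ be a regular prior. Then
$$\lim_{n\to\infty}R_n=\frac{2u_{B,\rho}(\infty)}{u_{\underline B,\rho}(\infty)}\in(1,2).$$
On the full band the limit is $\Lambda(\rho)=2u_{B,\rho}(\infty)$. The limit is unchanged if an independent prior of finite rank is added to $f$.

*Proof.* Lemmas 4 and 7 give $R_n\to2\operatorname{cap}(B,\rho)/\operatorname{cap}(\underline B,\rho)$, and (3) converts this into the stated ratio. The strong maximum principle gives
$$u_{B,\rho}(\infty)<u_{\underline B,\rho}(\infty)<u_{B,\rho}(\infty)+u_{B^*,\rho}(\infty)=2u_{B,\rho}(\infty).$$
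On the full band, $\underline B=\mathbb T$ and $u_{\underline B,\rho}(\infty)=1$.

Adding a prior of rank $p$ adds a positive semidefinite matrix of rank at most $p$ to each Gram matrix. By interlacing, $D(\nu_n)$ and $D(\underline\nu_n)$ change by at most $p$. Both tend to infinity, so the limit of their ratio is unaffected. ∎

The limit depends neither on the noise level nor on the spacing of the grid within the band. It can be computed from the classical circular slit map (see Crowdy and Marshall, 2006). For $0<\rho<1$, put $\tau=\log(1/\rho)$ and
$$G(x,c)=\sum_{m\ge1}\frac{\sinh(m\tau)}{m\sinh(m/c)}\sin mx,\qquad 0<c<1/\tau.$$

**Proposition 13.** Let $c=c(\ell)=\operatorname{cap}(A,\rho)$ for an arc $A$ of length $\ell\in(0,2\pi)$. Then
$$\ell=4\max_xG(x,c),\tag{8}$$
and the maximum is attained at exactly one point modulo $2\pi$. Moreover $\Lambda(\rho)=\tau c(\pi)$.

*Proof.* Put $q=e^{-1/c}$. There is a conformal map $Z$ from the annulus $q<|\zeta|<1$ onto $E_\rho\setminus A$ with $u_{A,\rho}(Z(\zeta))=c\log(1/|\zeta|)$. By (3) its pole has modulus $\rho$, and we may place it at $\zeta=\rho$. Define
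$$\Pi(\zeta)=(1-\zeta)\prod_{m\ge1}(1-q^{2m}\zeta)(1-q^{2m}/\zeta),\qquad Z_0(\zeta)=\frac{\Pi(\rho\zeta)}{\Pi(\zeta/\rho)}.\tag{9}$$
In the closed annulus, $Z_0$ has no zeros and has one simple pole, at $\rho$. The identity $\Pi(1/\zeta)=-\Pi(\zeta)/\zeta$ gives $|Z_0|=\rho$ on $|\zeta|=1$. The expansion
$$\log\Pi(\zeta)=-\sum_{m\ge1}\frac{\zeta^m+q^{2m}\zeta^{-m}}{m(1-q^{2m})},\qquad q^2<|\zeta|<1,$$
gives $Z_0(qe^{jx})=e^{2jG(x,c)}$. So $Z/Z_0$ is analytic and zero-free with boundary modulus one, and is therefore constant.

The inner circle maps onto $A$ and $G$ is odd in $x$, which proves (8). The maximizer is unique because an endpoint of the slit is a single prime end. The last claim is (3). ∎

As $\ell$ runs through $(0,2\pi)$, the capacity runs continuously through $(0,1/\tau)$, so (8) determines $c$.

We now characterize efficiency among stationary priors with nonincreasing weights. Theorem 10 is not enough for this, since such weights may be exponentially small along one subsequence and not along another.

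**Theorem 14.** Let $f$ be a stationary prior with nonincreasing summable weights, sampled on the uniform grid. The strictly linear estimator is asymptotically efficient if and only if $a_m^{1/m}\to1$.

*Proof.* The nonzero functions $a_mz^{-m}$ form an orthonormal basis of $\mathcal H$, and $\underline\mu=d\omega/\pi$ on $\mathbb T$. Hence
$$F(t)=\sum_m\log(1+2ta_m^2),\qquad d(t):=D(t\underline\mu)=\sum_m\frac{2ta_m^2}{1+2ta_m^2}.\tag{10}$$

*Sufficiency.* Suppose $a_m^{1/m}\to1$. Then $d(t)/\log t\to\infty$.

Fix $\delta\in(0,1)$. Let $\chi$ be the convolution on $\mathbb T$ of the indicator of $-\delta\le\omega\le\pi+\delta$ with the probability density proportional to $\cos^{2Q}(\omega/2)$. It is a Laurent polynomial $\sum_{|l|\le Q}\chi_lz^l$ with $0\le\chi\le1$ on $\mathbb T$, and $\sum|\chi_l|^2\le\frac12+\delta$. The mean of $\cos^{2Q}(\omega/2)$ is at least $1/(2Q+1)$. So for a suitable $Q=O(\log t)$,
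$$1-\chi\le(2Q+1)\cos^{2Q}(\delta/2)\le t^{-2}\quad\text{on }B.$$

Let $M=\lceil\sqrt{d(t)\log t}\,\rceil$, so that $Q=o(M)$ and $M=o(d(t))$. Replace $a_m$ by $b_m=a_{M\lfloor m/M\rfloor}\ge a_m$, which is constant on blocks of length $M$. This enlarges the kernel, so it can only increase $D(t\mu)$. Put $p_m=2tb_m^2/(1+2tb_m^2)$. Since $b_m\le a_{m-M}$ for $m\ge M$, we have $\sum p_m\le M+d(t)$.

For a positive operator $T$ and a vector $\varphi$,
$$\langle T(I+T)^{-1}\varphi,\varphi\rangle=\min_g\big(\|\varphi-g\|^2+\langle Tg,g\rangle\big).$$
Apply this to the basis $\varphi_m=b_mz^{-m}$ of the enlarged space. For any elements $g_m$ of that space,
$$D(t\mu)\le\sum_m\Big(\|\varphi_m-g_m\|^2+t\int|g_m|^2d\mu\Big).\tag{11}$$

If $m-Q,\dots,m+Q$ all lie in one block, take $g_m=(1-p_m\chi)\varphi_m$. Then $\chi\varphi_m=\sum_l\chi_l\varphi_{m-l}$, so the first term in (11) is at most $(\frac12+\delta)p_m^2$. Because $1-p_m\ge1/(1+2ta_0^2)$, on $B$ we have
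$$0\le1-p_m\chi\le1-p_m+t^{-2}=(1+o(1))(1-p_m),$$
uniformly in $m$. Since $tb_m^2(1-p_m)=p_m/2$, the second term is at most $(\frac12+o(1))p_m(1-p_m)$. For large $t$ the two terms total at most $(\frac12+\delta)p_m$.

At most $2Q$ indices remain in each block. For these take $g_m=(1-p_m)\varphi_m$, which contributes at most $p_m$. Since $p_m$ is constant on blocks,
$$D(t\mu)\le\big(\tfrac12+\delta+2Q/M\big)\big(M+d(t)\big).$$
Thus $\limsup R(t)\le1+2\delta$ for every $\delta$, and $R_n\to1$ by Lemma 4.

*Necessity.* We first show that
$$V_{t\mu}(z)\le Ct^{-1/4}\qquad\text{for }|z|=3,\ t\ge1.\tag{12}$$
The Poisson measure of such a point has density between $\frac12$ and $2$ with respect to $d\omega/2\pi$. It therefore gives $B$ a mass $p\ge\frac14$ and is at most $\mu$ on $B$. For $h$ admissible in (1), subharmonicity and Jensen's inequality give
$$\log|h(z)|^2\le p\log\frac1{pt}+(1-p)\log k(1,1),$$
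which proves (12).

Let $\eta$ be the uniform measure of mass $2t^{1/4}$ on $|z|=3$. The eigenvalues of $T_\eta$ are $2t^{1/4}9^{-m}a_m^2$. For $t>1$, put $M=\lceil\log t/(8\log9)\rceil$. Proposition 9 and (12) give
$$J(t\mu)\ge\sum_{m<M}\log(1+2t^{1/8}a_m^2)-C.\tag{13}$$

Now suppose that $R_n\to1$, but that $a_N\le e^{-bN}$ for some $b>0$ and infinitely many $N$. Put $\Phi(t)=F(t)/\log^2t$. At $t=e^{bN}$ for such $N$,
$$F(t)\le N\log(1+2ta_0^2)+2ta_N\sum_ma_m=O(N^2).$$
So there is a constant $c_0$ with $\Phi(t)\le c_0$ for arbitrarily large $t$.

Consider any $t>1$ with $\Phi(t)\le c_0$. Each index with $a_m\ge t^{-1/4}$ contributes at least $\frac12\log t$ to $F(t)$, so there are at most $2c_0\log t\le CM$ such indices. The other indices contribute at most $2t^{-1/8}\sum a_m\le C$ to $F(t^{1/8})$. The terms of $F(t^{1/8})$ are nonincreasing, so (13) gives
$$F(t^{1/8})\le C\,(J(t\mu)+1).$$
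By (7), the right side is $o(F(t))$. Hence there is $s_0>1$ such that
$$t\ge s_0\ \text{ and }\ \Phi(t)\le c_0\quad\Longrightarrow\quad\Phi(t^{1/8})\le\tfrac12\Phi(t).$$
Start from an arbitrarily large $t$ with $\Phi(t)\le c_0$, and take eighth roots until the argument falls below $s_0$. This shows that $\Phi$ has infimum zero on $[s_0^{1/8},s_0]$. But $\Phi$ is positive and continuous there, a contradiction. ∎

## 5. Errors in the DC Gain and the $H_\infty$ Norm

The ratio $R_n$ averages over frequency. On the full band, $z=\pm1$ are endpoints of the data for the strictly linear estimator, but they are interior points of the mirrored data. The two estimators therefore compare there as a filter does with a smoother, with frequency in the role of time.

**Theorem 15.** Let $f$ be a stationary prior sampled on the uniform grid, and let $r_n=V_{\nu_n}(z)/V_{\underline\nu_n}(z)$ be the error ratio at $z=1$ or $z=-1$.

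1. If $f$ is regular, then $r_n\sim\kappa(\rho)\log n$, where
$$\kappa(\rho)=\frac{\pi\tau}{4\,\partial_cG(x_0,c(\pi))}\in(0,\infty)$$
and $x_0$ is the maximizer in (8) for $\ell=\pi$.
2. If $a_m=(m+1)^{-s}$ with $s>1$, then $r_n\to2s$, although $R_n\to1$.

*Proof.* Let $\mu_\ell=d\omega/\pi$ on the arc $0\le\omega\le\ell$, and put $L_\ell=L(t\mu_\ell)$. Differentiating the determinant gives a form of Duncan's identity:
$$\pi\,\partial_\ell L_\ell=tV_{t\mu_\ell}(e^{j\ell})=tV_{t\mu_\ell}(1).\tag{14}$$
The second equality holds because $h(z)\mapsto h(e^{j\ell}z^*)^*$ preserves both the norm of $\mathcal H$ and $\int|h|^2d\mu_\ell$. The right side of (14) is nonincreasing in $\ell$, so $L_\ell$ is concave on $[0,2\pi]$. Rotation invariance gives $V_{t\underline\mu}=d(t)/(2t)$ on $\mathbb T$, with $d$ as in (10). By Lemma 4,
$$r_n\sim\frac{2\pi\,\partial_\ell L_\ell|_{\ell=\pi}}{d(t)}\quad\text{at }t=t_n.\tag{15}$$

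For part 1, Lemma 7 gives $L_\ell/\log^2t\to c(\ell)/4$ and $d(t)\sim\log t/(2\tau)$. In particular $c(\ell)$ is concave and nondecreasing, with finite one-sided derivatives at $\pi$.

The maximizer in (8) is unique, so by Danskin's theorem $\max_xG(x,c)$ is differentiable at $c(\pi)$, with derivative $\partial_cG(x_0,c(\pi))$. Differentiating (8) from either side gives $4\,\partial_cG\cdot c'_\pm(\pi)=1$. So $c'(\pi)$ exists and is positive.

When concave functions converge pointwise, their derivatives converge wherever the limit is differentiable. Hence $\partial_\ell L_\ell|_{\ell=\pi}\sim\frac14c'(\pi)\log^2t$, and (15) gives $r_n\sim\pi\tau c'(\pi)\log n$.

For part 2, Theorem 14 and (7) give $J(t\mu)=o(F(t))$, that is, $L_\pi\sim L_{2\pi}/2=F(t)/2$. Concavity and $L_0=0$ give
$$L_{2\pi}-L_\pi\le\pi\,\partial_\ell L_\ell|_{\ell=\pi}\le L_\pi.$$
So $r_n\sim F(t_n)/d(t_n)$. Comparing the sums (10) with integrals and integrating by parts, this ratio tends to
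$$\frac{\int_0^\infty\log(1+x^{-2s})\,dx}{\int_0^\infty(1+x^{2s})^{-1}dx}=2s.\qquad∎$$

**Remark 16.** The gain $f(1)$ is real, but taking the real part of $\hat f_{\rm sl}(1)$ does not remove the divergence in part 1. The proof shows that the convex functions $s\mapsto V_{s\nu_n}(1)/V_{\nu_n}(1)$ converge to $1/s$, so their derivatives at $s=1$ tend to $-1$. The negative of that derivative is the fraction of the error variance due to the noise. The noise is proper, so half of its contribution remains in the real part.

If $\hat f_{\rm sl}$ is used as a transfer function on the whole circle, the rate of convergence itself is worse.

**Proposition 17.** For a regular prior on the full band, with $\gamma\in(0,1)$ as in Theorem 10,
$$\mathbb E\|\hat f_{\rm sl}-f\|_\infty^2=n^{-\gamma+o(1)},\qquad\mathbb E\|\hat f_{\rm wl}-f\|_\infty^2=n^{-1+o(1)}.$$

*Proof.* Let $\Delta$ be either error, and let $(A,\nu)$ be $(B,\mu)$ or $(\mathbb T,\underline\mu)$ accordingly. The coefficients of $\Delta$ are projection residuals of the $f_m$, so $\mathbb E\|\Delta\|_{E_r}^2\le C$ for $\rho<r<1$. By Lemmas 4 and 7, $\mathbb E\|\Delta\|_{L^2(\nu)}^2$ has exact order $(\log n)/n$. This gives the widely linear lower bound.

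By (4) and (5),
$$\|\Delta\|_\infty\le C\|\Delta\|_{L^2(\nu)}^\beta\|\Delta\|_{E_r}^{1-\beta},\qquad\beta=(1-\epsilon)\min_{\mathbb T}u_{A,r}.$$
Hölder's inequality, followed by $\epsilon\to0$ and $r\to\rho$, gives both upper bounds.

For the remaining lower bound, choose $z_0\in B^*$ with $u_{B,\rho}(z_0)=\gamma$. Fix $r<\rho$ and write $u=u_{B,r}$. Let $\zeta$ map $E_r\setminus B$ conformally onto an annulus $q<|\zeta|<1$, so that $|\zeta|=q^u$. Choose $\epsilon>0$ so small that $u(z_0)$ and $u(\infty)$ are below $1-2\epsilon$.

Outside the curve $\{u=1-\epsilon\}$, Cauchy's formula splits $\zeta^m$ as $h+g$. Here $g$ is a Cauchy integral over that curve, and $h$ extends analytically to all of $E_r$. On $\{u\le1-2\epsilon\}$ we have $|g|\le Cq^{(1-\epsilon)m}$. With the maximum principle this gives, for large $m$,
$$\|h\|\le C\|h\|_{E_r}\le C,\qquad\|h\|_B\le Cq^{(1-2\epsilon)m},\qquad|h(z_0)|\ge\tfrac12q^{mu(z_0)}.$$
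Take the least $m$ with $q^{2(1-2\epsilon)m}\le1/n$. Then (1) gives $V_{\nu_n}(z_0)\ge C^{-1}n^{-u(z_0)/(1-2\epsilon)}$. Let $\epsilon\to0$ and $r\to\rho$. ∎

### 5.1. Examples: Geometric, Cozine and Exponential Priors

Consider the geometric process on the uniform grid. Comparing $u_{B,\rho}$ with its reflections in lines through the origin shows that $\gamma=u_{B,\rho}(-j)$, which can be read from the map (9). Evaluating (8) and (9) gives the following rounded values.

| Decay radius $\rho$ | Limit of $R_n$ | Ratio at $z=\pm1$ | $H_\infty$ exponent $\gamma$ |
|---|---|---|---|
| $0.5$ | $1.43$ | $0.44\log n$ | $0.29$ |
| $0.9$ | $1.11$ | $0.50\log n$ | $0.04$ |

For the slowly decaying prior, the average loss in the band is modest. This agrees with the good performance that Devonport et al. report. The same prior has the poorer $H_\infty$ rate.

Their cozine process has rank two. By Theorem 12, their mixture of geometric and cozine processes has the same limit of $R_n$ as its geometric part, provided that part has positive weight. Their exponential process, with $a_m^2=1/m!$, has $\rho=0$ and hence $\limsup R_n=2$.

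## 6. Conclusion

In proper white noise, with data filling a band of nonnegative frequencies, the matrix $P$ becomes negligible in norm relative to $K_{yy}$. Even so, the strictly linear estimator is asymptotically inefficient for every exponentially stable prior.

The loss can be avoided without forming $P$. By Lemma 3, it is enough to append the mirrored observations $(z_i^*,y_i^*)$ and apply the strictly linear formula. The matrix to be inverted then has its eigenvalues between $\sigma^2$ and $2\|K_{yy}\|_2$.

We leave open the best constant in Theorem 10, the characterization of efficiency for nonmonotone weights, and the effect of tuning hyperparameters from the data.
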